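# Meta Optimality for Fair Regression with General Losses: Post-Processing Suffices Only for Bregman Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the squared loss, regression with a demographic parity constraint can inherit the minimax rate of conventional regression through post-processing. Among losses with smooth and strongly convex conditional risk, we prove that this principle holds exactly for Bregman losses. For every other loss, there is a model whose conventional minimax error is zero and whose fair minimax error does not tend to zero. We then prove a meta-theorem that covers all these losses: fair regression has the minimax rate of *tilted* regression, an unconstrained problem in which a known function of the prediction is added to the loss. The upper bound holds for an arbitrary model and the converse under a richness condition, both with the analogue of the usual Lipschitz assumption on the transport maps. The optimal algorithm calls a black-box learner $O(\ln n)$ times, and this order cannot be reduced in general. As an application, fair linear median regression has a nonparametric minimax rate, although its unconstrained version has a parametric one.

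## 1 Introduction

Demographic parity requires that predictions have the same distribution in every social group. For the squared loss, the best predictor with this property is a group-wise monotone transformation of the regression function (Chzhen et al., 2020; Le Gouic et al., 2020). Fair minimax rates were first derived in linear models (Chzhen and Schreuder, 2022; Fukuchi and Sakuma, 2023). Fukuchi (2025) then gave a meta-theorem for general models: if the transport maps are regular, post-processing an optimal conventional regressor is fair minimax optimal, up to the cost of estimating the maps. One can therefore solve the usual regression problem first and attend to fairness afterwards.

Many prediction tasks use other losses, such as the absolute, pinball, Huber and expectile losses, and post-processing is used there too (Liu et al., 2022). The recent theory for general losses (Feng et al., 2026; Wang et al., 2026) transports a scalar score. As Wang et al. make explicit, this score is assumed to determine the whole conditional law of the outcome, which excludes, for instance, location and scale varying separately. Two questions remain. For which losses does fair regression reduce to conventional regression? When it does not, what determines the fair minimax rate?

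**Our contributions.**
(**Exact scope of post-processing**) Post-processing is optimal in every model if and only if the loss is a Bregman loss. For any other loss, fair regression can be impossible even when the Bayes-optimal regressor is known. For the pinball, Huber and expectile losses, no continuous score of any finite dimension can take the place of that regressor.

(**Meta-optimality for general losses**) We give rate-preserving reductions in both directions between fair regression and tilted regression. They need no sufficient score, no convexity of the regression class and no entropy condition.

(**Optimal fair regression by retraining**) Our algorithm alternates between training on a tilted loss and correcting the tilt with unlabeled data. It converges geometrically and needs only a mean squared error guarantee for each fixed tilt.

Proofs not given in the main text are in Appendix A.

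**Notations.** We write $[M]=\{1,\dots,M\}$, and $a_:$ for a family indexed by $[M]$. A function *has slopes in* $[c,C]$ if all its difference quotients lie in that interval. The norm of $L^2(0,1)$ is $\|\cdot\|$, and $\|\cdot\|_\mu$ is the $L^2$ norm under the feature marginal of $\mu$. Positive constants $c,C$ may change between lines and depend only on the fixed parameters of the problem. A *rate* is a positive nonincreasing sequence $\rho_n$ such that $n\rho_n$ is nondecreasing, for example $n^{-\alpha}$ with $0<\alpha\le1$.

## 2 Problem Setup and Preliminaries

### 2.1 Fair Regression Problems

There are $M\ge2$ groups with known weights $w_s\ge w_{\min}>0$ that sum to one. In group $s$, the pair $(X,Y)$ has law $\mu_s$, and the learner observes $n$ independent copies of it. Predictions lie in $[0,1]$ and are evaluated by a loss $\ell(a,y)$. For an outcome law $G$, let
$$\psi_G(a)=\frac{d}{da}\int\ell(a,y)\,G(dy).$$
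Fix constants $0<m\le K$ and $B>0$.

**Definition 1.** The law $G$ is *admissible* if $\psi_G$ exists, has slopes in $[m,K]$ on $[0,1]$, and satisfies $\psi_G(0)\le-B$ and $\psi_G(1)\ge B$.

A *model* $\mathcal Q$ is any set of laws $\mu$ of $(X,Y)$ whose conditional outcome laws are admissible. We write $\psi_\mu(x,\cdot)$ for the function $\psi_G$ of the conditional law at $x$. Its zero is the Bayes-optimal regressor $f^*_\mu(x)$.

For the loss $(a-y)^2/2$, we have $\psi_\mu(x,a)=a-\mathbb E[Y\mid X=x]$. For the pinball loss of level $\tau$, we have $\psi_\mu(x,a)=\mathbb P\{Y\le a\mid X=x\}-\tau$, so the slope condition is the usual bound on the conditional density.

**Fairness.** A possibly randomized regressor $f_:$ satisfies demographic parity if the law of $f_s(X)$ under $\mu_s$ does not depend on $s$. A learner is *exactly fair* if this holds when its sample is counted as part of the randomization.

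**Accuracy.** The risk and the squared distance are
$$R(f_:)=\sum_sw_s\mathbb E_{\mu_s}\ell(f_s(X),Y),\qquad d^2(f_:,g_:)=\sum_sw_s\mathbb E_{\mu_s}(f_s(X)-g_s(X))^2 .$$

### 2.2 Fair Bayes-Optimal Regressors and Tilts

Let $L\ge\max\{1/m,1/B\}$. An *$L$-regular tilt* is a Lipschitz function $\lambda$ on $[0,1]$ with slopes at least $-m+1/L$ and $|\lambda|\le B-1/L$. It defines the tilted loss $\ell(a,y)+\int_0^a\lambda$. The Bayes-optimal regressor $f_\mu^\lambda(x)$ of this loss is the unique zero of $\psi_\mu(x,\cdot)+\lambda$. We also call it the *response* of $x$ to $\lambda$.

Let $\Lambda_L$ be the set of tuples of $L$-regular tilts that are *congruent*, meaning that $\sum_sw_s\lambda_s=0$. Congruence bounds the slopes of each $\lambda_s$ by $m/w_{\min}$. Hence $\psi_\mu(x,\cdot)+\lambda_s$ has slopes in $[1/L,K_1]$, where $K_1=K+m/w_{\min}$. For any two $L$-regular tilts, the lower slope bound gives
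$$|f_\mu^\lambda(x)-f_\mu^{\tilde\lambda}(x)|\le L\,\big|(\lambda-\tilde\lambda)(f_\mu^{\tilde\lambda}(x))\big|. \tag{1}$$

For a law $\nu$ with quantile function $Q$, let $\omega_k(\nu)=\mathbb E\|Q_k-Q\|^2$, where $Q_k$ is the empirical quantile function of $k$ draws. The uniform law on $[0,1]$ has $\omega_k\le1/k$ (Bobkov and Ledoux, 2019). By composition, $\omega_k(\nu)\le\mathrm{Lip}(Q)^2/k$.

**Definition 2.** An instance $\mu_:$ is *$L$-regular* if

1. for some $\lambda^*_:\in\Lambda_L$, the regressors $\bar f_s^*=f_{\mu_s}^{\lambda_s^*}$ have a common output law $\nu$, and
2. $\omega_k(\nu)\le L/k$ for all $k$.

It is *regular* if it is $L$-regular for some $L$.

**Proposition 1.** Under condition 1, every $f_:$ that satisfies demographic parity obeys
$$\frac1{2L}\,d^2(f_:,\bar f^*_:)\le R(f_:)-R(\bar f^*_:)\le\frac{K_1}2\,d^2(f_:,\bar f^*_:).$$

*Proof.* By congruence, tilting the loss of group $s$ by $\lambda_s^*$ leaves the risk of every such regressor unchanged. The tilted conditional risk is minimized at $\bar f^*_s(x)$, and its derivative has slopes in $[1/L,K_1]$. ∎

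Thus $\bar f^*_:$ is the fair Bayes-optimal regressor. For the squared loss, $\bar f_s^*=\vartheta_s\circ f^*_{\mu_s}$ with $\vartheta_s=(\mathrm{id}+\lambda_s^*)^{-1}$. The slope condition then says precisely that the transport maps $\vartheta_s$ are $L$-Lipschitz, as assumed by Fukuchi (2025). The bound on $|\lambda_s^*|$ holds once bounded outcomes are rescaled into a short central subinterval.

**Optimality.** With infima over all learners, define
$$\bar{\mathcal E}_n(\mathcal Q,L)=\inf_{\hat f_:}\ \sup_{\mu_:\in\mathcal Q^M,\ L\text{-regular}}\mathbb E\,d^2(\hat f_:,\bar f^*_:),$$
$$\mathcal E_n(\mathcal Q;\lambda)=\inf_{\hat f}\sup_{\mu\in\mathcal Q}\mathbb E\|\hat f-f_\mu^\lambda\|_\mu^2,\qquad \mathcal T_n(\mathcal Q,L)=\sup_{\lambda_:\in\Lambda_L}\max_{s}\mathcal E_n(\mathcal Q;\lambda_s).$$
The conventional minimax error is $\mathcal E_n(\mathcal Q)=\mathcal E_n(\mathcal Q;0)$. Each problem in the *tilted minimax error* $\mathcal T_n$ involves one population, a fixed known loss and no constraint. Our upper bounds on $\bar{\mathcal E}_n$ are attained by exactly fair learners, while our lower bounds hold for all learners.

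## 3 Main Results

**Scope of post-processing.** Let $\mathcal G$ be a convex set of admissible outcome laws, and let $b(G)$ be the zero of $\psi_G$. Assume that the interval $b(\mathcal G)$ has nonempty interior $J$. Put
$$V=\operatorname{span}\{\psi_G-\psi_{G'}:G,G'\in\mathcal G\}.$$
We call $\ell$ *Bregman on $\mathcal G$* if the restriction $V|_J$ is one-dimensional, that is,
$$\psi_G(a)=\alpha(a)-t(G)\beta(a)\qquad(a\in J). \tag{2}$$
In the coordinate $u=\int\beta$, the conditional risk then equals $\Phi(u)-t(G)u$ plus a constant, so the regret is the Bregman divergence of $\Phi$. The squared loss, cross-entropy and Poisson deviance have this form. An instance or model is *over $\mathcal G$* if all its conditional laws belong to $\mathcal G$.

**Theorem 1.** Fix any $M\ge2$ and any positive weights.

1. Suppose $\ell$ is Bregman on $\mathcal G$. In every regular instance over $\mathcal G$, $\bar f_s^*$ is a function of $f^*_{\mu_s}$. For every model over $\mathcal G$, every $L$ and every rate, $\mathcal E_n(\mathcal Q)=O(\rho_n)$ implies $\bar{\mathcal E}_n(\mathcal Q,L)=O(\rho_n)$. This bound is attained by post-processing one conventional regressor.
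2. Suppose $\ell$ is not Bregman on $\mathcal G$. In some regular instance over $\mathcal G$, $\bar f_1^*$ is not a function of $f^*_{\mu_1}$. Moreover, some model over $\mathcal G$ and some $L$ satisfy
$$\mathcal E_n(\mathcal Q)=0\ \text{ for all }n,\qquad \inf_n\bar{\mathcal E}_n(\mathcal Q,L)>0 .$$
3. Suppose some $a_0\in J$ has $\dim V|_I>k$ for every neighborhood $I$ of $a_0$. Let $S:\mathcal G\to\mathbb R^k$ be continuous in the weights of finite mixtures. Then there is a regular instance over $\mathcal G$ on which $d^2(f_:,\bar f^*_:)$ is bounded away from zero over all regressors, randomized or not, that use $x$ only through the score $S$ of its conditional law.

Let $F$ be the distribution function of $G$. Then $\psi_G'(a)$ is $F'(a)$ for the pinball loss, $F(a+h)-F(a-h)$ for the Huber loss with threshold $h$, and a nonconstant affine function of $F(a)$ for an asymmetric expectile loss. For these losses, part 3 therefore applies with every $k$ as soon as $\mathcal G$ contains the small smooth perturbations of a positive density.

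**Assumption.** As in the squared-loss theory, a general lower bound requires the model to contain enough instances. We require that a population may include recognizable *reference individuals*, whose outcome laws are known.

**Assumption 1.** The feature space is a disjoint union $\mathcal X_0\sqcup[0,1]$. A feature $\pi\in[0,1]$ has outcome law $(1-\pi)G_0+\pi G_1$, where $G_0,G_1$ are fixed admissible laws and $\psi_0=\psi_{G_0}$, $\psi_1=\psi_{G_1}$ are continuously differentiable. The model $\mathcal Q$ consists of all mixtures of a reference population with a member of a nonempty model $\mathcal Q_0$ on $\mathcal X_0$. For all $\mu\in\mathcal Q_0$ and $a\in[0,1]$, the variable $\psi_\mu(X,a)$ takes values in $[\psi_1(a)+2B,\ \psi_0(a)-2B]$ and has a density bounded by a constant $C_0$.

Apart from these range and margin conditions, $\mathcal Q_0$ is arbitrary. The reference individuals do not change the tilted rate (Appendix A.3).

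**Meta-theorem.**

**Theorem 2.** Let $\rho_n$ be a rate.

1. For every loss, model and $L$, if $\mathcal T_n(\mathcal Q,L)=O(\rho_n)$, then $\bar{\mathcal E}_n(\mathcal Q,L)=O(\rho_n)$. An exactly fair learner attains this bound with $O(\ln n)$ calls to a tilted learner.
2. Under Assumption 1,
$$\bar{\mathcal E}_n(\mathcal Q,L)=O(\rho_n)\ \text{ for all }L\quad\Longleftrightarrow\quad\mathcal T_n(\mathcal Q,L)=O(\rho_n)\ \text{ for all }L .$$

We note three consequences.

1. The optimal tilt is an unknown function that depends on all groups. Learning it does not worsen the rate, even by a logarithm, for any rate down to $1/n$.
2. For the squared loss, $\mathcal T_n\le L^2\mathcal E_n$, so the conventional rate is recovered. On regular instances, there is no additional term for the entropy of the transport maps.
3. By Proposition 1, the same upper bounds hold for the excess risk.

**Illustrative example.** Consider median regression, $\ell(a,y)=|a-y|/2$, with $(m,K,B)=(1/4,1,1/20)$. Let $\mathcal F$ be a class containing the affine functions $[0,1]^d\to[1/4,3/4]$, where $d\ge2$. Let $\mathcal Q$ consist of the laws with admissible conditionals such that:

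- $X$ is uniform on $[0,1]^d$, and $Y=f(X)+\xi$ with $f\in\mathcal F$;
- given $X$, the noise $\xi$ has median zero and density at most one;
- for every $t$, the map $x\mapsto\mathbb P\{\xi\le t\mid X=x\}$ has $\beta$-Hölder norm at most two.

**Corollary 1.** Let $\beta>0$ and $L\ge40$. If $\mathcal E_n(\mathcal Q)=O(\rho_n)$, then
$$n^{-2\beta/(2\beta+d)}\lesssim\bar{\mathcal E}_n(\mathcal Q,L)\lesssim\rho_n+n^{-2\beta/(2\beta+d)} .$$
The worst-case error of post-processing the true conditional median is bounded away from zero.

For the affine class, the conventional rate is the classical $1/n$, whereas the fair rate is exactly $n^{-2\beta/(2\beta+d)}$. Fairness creates a curse of dimensionality, governed by the smoothness of a noise law that conventional regression never has to estimate.

## 4 Optimal Algorithm and Upper Bound

We parametrize both the common output law and the tilts by the rank $u\in(0,1)$. Consider curves $z(u)=(a(u),l_1(u),\dots,l_M(u))$, with pointwise norm $|z|^2=a^2+\sum_sw_sl_s^2$ and Hilbert norm $\|z\|^2=\int_0^1|z|^2du$. Let $\mathcal C$ be the set of curves such that

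- $0\le a\le1$, $\ |l_s|\le B-1/L$ and $\sum_sw_sl_s=0$;
- $a$ and every $l_s+(m-1/L)a$ are nondecreasing.

This set is closed and convex. It contains the target $z^*=(a^*,\lambda_:^*\circ a^*)$, where $a^*$ is the quantile function of $\nu$.

Every $z\in\mathcal C$ has the form $(a,\lambda_:\circ a)$ with $\lambda_:\in\Lambda_L$. Indeed, the constraints place each increment of $l_s$ between $-m+1/L$ and $m/w_{\min}$ times the increment of $a$. This defines $\lambda_:$ on the closure of the range of $a$. We extend it linearly across gaps and by constants at the two ends, and call the result the tilts of $z$.

**Update direction.** For $\delta_:\in\mathbb R^M$, put $p_\pm=\sum_sw_s\max\{\pm\delta_s,0\}$ and $p=p_++p_-$. With $A=2LK_1$, define
$$v(\delta_:)=\begin{cases}(p,0,\dots,0)&\text{if }p_+>Ap_-,\\ (-p,0,\dots,0)&\text{if }p_->Ap_+,\\ \big(0,\ p\mathbf 1\{\delta_1>0\},\dots,p\mathbf 1\{\delta_M>0\}\big)&\text{otherwise.}\end{cases}$$
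If the groups miss the target quantile mostly on one side, this rule moves the target. Otherwise it moves the tilts. The step size is $\eta=\min\{1/(4LK),\,1/(L(1+A))\}$.

**Algorithm 1 (Fair regression by retraining).** The input is a list of batch sizes $k_1,\dots,k_T$. Start from $z_0=(1/2,0,\dots,0)$. For $t=1,\dots,T$:

1. Let $\lambda_:$ be the tilts of $z_{t-1}=(a,l_:)$. In each group, fit $\hat f_s$ for the tilt $\lambda_s$ on $k_t$ fresh labeled points.
2. Let $\hat q_s$ be the empirical quantile function of $\hat f_s$ on $k_t$ fresh unlabeled points, and put $\delta_s=a-\hat q_s$.
3. Let $z_t$ be the projection of $z_{t-1}-\eta v(\delta_:)$ onto $\mathcal C$.

Finally, fit $\hat f_s$ for the tilts of $z_T=(a,l_:)$ on $k_T$ fresh points. To predict at $x$ in group $s$, rank $\hat f_s(x)$ together with the values of $\hat f_s$ at $k_T-1$ further unlabeled points, breaking ties at random. If its rank is $i$, output $a(U)$ with $U$ uniform on $((i-1)/k_T,\,i/k_T)$.

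Averaging over intervals preserves $\mathcal C$, so all iterates are step functions and step 3 is a finite quadratic program. The final randomization follows Chzhen et al. (2020) and Chzhen and Schreuder (2022).

**Theorem 3.** Algorithm 1 is exactly fair. Suppose that condition 1 of Definition 2 holds, and that every fit with batch size $k$ satisfies $\mathbb E\|\hat f_s-f_{\mu_s}^{\lambda_s}\|_{\mu_s}^2\le\tau_k$. There are $\theta\in(0,1)$ and $C$, depending only on $m,K,B,L,w_{\min}$, such that the output $\bar f_:$ satisfies
$$\mathbb E\,d^2(\bar f_:,\bar f^*_:)\le C\theta^T+C\sum_{t=1}^T\theta^{T-t}\big(\tau_{k_t}+\omega_{k_t}(\nu)\big).$$

Early errors are discounted, so geometrically growing batches avoid a logarithmic loss.

**Lemma 1.** Let $\theta\in(0,1)$, $T=\lceil\ln n/\ln(1/\theta)\rceil$ and $k_t=\lfloor(1-\sqrt\theta)\,n\,\theta^{(T-t)/2}/4\rfloor$. Then $\sum_tk_t\le n/4$, and every rate satisfies $\theta^T+\sum_t\theta^{T-t}(\rho_{k_t}+1/k_t)=O(\rho_n)$.

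*Proof.* The first claim is a geometric sum. Since $\theta^{(T-1)/2}\ge n^{-1/2}$, we have $k_t\ge cn\theta^{(T-t)/2}$ for large $n$. Hence $\rho_{k_t}\le n\rho_n/k_t\le C\theta^{-(T-t)/2}\rho_n$. Sum over $t$, and use $1/k\le\rho_k/\rho_1$ and $\theta^T\le1/n$. ∎

For polynomial rates, the number of calls has the optimal order among deterministic procedures that learn about outcomes only through tilted fits. This is so even if the fits are exact.

**Proposition 2.** Consider median regression with $(m,K,B)=(1/4,1,1/20)$ and a single feature value. Any deterministic procedure that accesses the instance through $T$ adaptive queries $(s,\lambda)\mapsto f^\lambda_{\mu_s}$, with regular tilts $\lambda$, has error at least $ce^{-CT}$ on some $40$-regular instance.

## 5 Convergence Analysis of the Tilt Iteration

Fix a round and a rank $u$, and write $z_{t-1}(u)-z^*(u)=(e,e_1,\dots,e_M)$. Note that $\sum_sw_se_s=0$. Let $q_s$ and $q_s^*$ be the empirical quantile functions of $f_{\mu_s}^{\lambda_s}$ and $\bar f_s^*$ on the unlabeled points of this round.

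Changing the tilt may reorder the individuals within a group. The next lemma shows that each rank nevertheless behaves like a single individual with a strongly convex risk.

**Lemma 2.** At each $u$, there are $\kappa_s\in[m,K]$ and $c_s\in[1/L,K_1]$ such that
$$\kappa_se+e_s=c_s\delta_s+\xi_s,\qquad|\xi_s|\le K_1\big(|\hat q_s-q_s|+|q_s^*-a^*|\big). \tag{3}$$

*Proof.* Let $X_1,\dots,X_k$ be the unlabeled points of group $s$. Let $\Psi(b)$ be the $\lceil ku\rceil$-th largest of the numbers $\psi_{\mu_s}(X_i,b)$. Order statistics are monotone and commute with adding a constant, so $\Psi$ has slopes in $[m,K]$.

We have $q_s(u)\le b$ exactly when at least $\lceil ku\rceil$ of the numbers $\psi_{\mu_s}(X_i,b)+\lambda_s(b)$ are nonnegative. Thus $q_s(u)$ is the zero of $\Psi+\lambda_s$. Likewise, $q_s^*(u)$ is the zero of $\Psi+\lambda_s^*$. Therefore, for some $c_s,c_s^*\in[1/L,K_1]$,
$$\Psi(a)+\lambda_s(a)=c_s(a-q_s),\qquad\Psi(a^*)+\lambda_s^*(a^*)=c_s^*(a^*-q_s^*).$$
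Subtract the two equations and use $a-q_s=\delta_s+\hat q_s-q_s$. ∎

The coefficients in (3) are unknown and vary with the rank and the round. The direction $v$ makes progress for all their possible values.

**Lemma 3.** Let $\bar\xi=\sum_sw_s|\xi_s|$. There are constants $\theta\in(0,1)$ and $C$ such that, at each $u$,
$$|z_{t-1}-\eta v(\delta_:)-z^*|^2\le\theta\,|z_{t-1}-z^*|^2+C\bar\xi^2 .$$

*Proof.* Write $E=z_{t-1}-z^*$ and $v=v(\delta_:)$. Averaging (3) over groups gives
$$\bar\kappa e=\sum_sw_sc_s\delta_s+\sum_sw_s\xi_s,\qquad\bar\kappa=\sum_sw_s\kappa_s\in[m,K]. \tag{4}$$
Hence $|e|\le(K_1p+\bar\xi)/m$, and (3) yields $|e_s|\le K|e|+(K_1p+\bar\xi)/w_{\min}$. In particular,
$$|E|\le C(p+\bar\xi). \tag{5}$$
We claim that
$$\langle v,E\rangle\ge\eta p^2-Cp\bar\xi. \tag{6}$$

If $p_+>Ap_-$, then
$$\sum_sw_sc_s\delta_s\ge p_+/L-K_1p_-\ge p_+/(2L)\ge p/(4L).$$
By (4), $e\ge p/(4LK)-\bar\xi/m$, which gives (6). The case $p_->Ap_+$ is symmetric.

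In the remaining case, $\min\{p_+,p_-\}\ge p/(1+A)$ and $\langle v,E\rangle=p\sum_{\delta_s>0}w_se_s$. If $e\le0$, then (3) gives $e_s\ge c_s\delta_s+\xi_s$, so this sum is at least $p_+/L-\bar\xi$. If $e>0$, then $e_s\le c_s\delta_s+\xi_s$, and congruence gives
$$\sum_{\delta_s>0}w_se_s=-\sum_{\delta_s\le0}w_se_s\ge p_-/L-\bar\xi .$$
This proves (6).

Since $|v|\le p$,
$$|E-\eta v|^2\le|E|^2-\eta^2p^2+C\eta p\bar\xi\le|E|^2-\tfrac12\eta^2p^2+C\bar\xi^2 .$$
By (5), $p^2\ge c|E|^2-\bar\xi^2$, and the lemma follows. ∎

*Proof of Theorem 3.* Sorting does not increase Euclidean distance, and the unlabeled points are independent of $(\hat f_s,\lambda_s)$. Hence $\mathbb E\|\hat q_s-q_s\|^2\le\tau_{k_t}$. Also, $\mathbb E\|q_s^*-a^*\|^2=\omega_{k_t}(\nu)$. Projection onto $\mathcal C$ does not increase the distance to $z^*$, so Lemmas 2 and 3 give
$$\mathbb E\|z_t-z^*\|^2\le\theta\,\mathbb E\|z_{t-1}-z^*\|^2+C\big(\tau_{k_t}+\omega_{k_t}(\nu)\big). \tag{7}$$
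For the tilts of $z_T=(a,l_:)$, inequality (1) gives
$$\|f_{\mu_s}^{\lambda_s}-\bar f_s^*\|_{\mu_s}\le L\|(\lambda_s-\lambda_s^*)\circ a^*\|\le L\big(K_1\|a-a^*\|+\|l_s-\lambda_s^*\circ a^*\|\big).$$
Thus the last fit satisfies $\mathbb E\|\hat f_s-\bar f^*_s\|_{\mu_s}^2\le2\tau_{k_T}+C\,\mathbb E\|z_T-z^*\|^2$.

For the prediction step, define $\hat q_s$ and $q_s^*$ on the $k_T$ points that include the test point $X$. By exchangeability, $U$ is uniform on $(0,1)$ given $z_T$, $\hat f_s$ and $\hat q_s$. So $a(U)$ has the same law in every group, which is exact fairness. Moreover, $\hat f_s(X)=\hat q_s(U)$, so
$$\mathbb E\big(a(U)-\hat f_s(X)\big)^2=\mathbb E\|a-\hat q_s\|^2\le3\Big(\mathbb E\|a-a^*\|^2+\omega_{k_T}(\nu)+\mathbb E\|\hat f_s-\bar f_s^*\|_{\mu_s}^2\Big).$$
Combining these bounds and iterating (7) completes the proof. ∎

## 6 Lower Bound

We now solve a tilted problem with a fair learner. Fix $\mu\in\mathcal Q_0$ and $\lambda_:\in\Lambda_L$. After relabeling the groups, the target is $f_\mu^{\lambda_1}$. Let $F^\circ$ be the distribution function of $f_\mu^{\lambda_1}(X)$.

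If $F^\circ$ were known, we could add reference individuals so that $\lambda_1$ became the optimal tilt of a fair problem. We use a guess $F$ instead, and give $\mu$ a small weight $\epsilon$ so that an error in the guess has a small effect.

Define $a_\pm$ by $\psi_0(a_-)=B$ and $\psi_1(a_+)=-B$. Assumption 1 gives $\psi_\mu(x,a_-)\le-B$ and $\psi_\mu(x,a_+)\ge B$, so the target takes values inside $I=[a_-,a_+]$. The function
$$H(a,l)=\mathbb P_\mu\{\psi_\mu(X,a)+l\ge0\}$$
is $C_0$-Lipschitz in $l$ and $C_0K$-Lipschitz in $a$. Since $F^\circ(a)=H(a,\lambda_1(a))$, it belongs to the closed convex set $\mathcal D$ of $C_0K_1$-Lipschitz distribution functions of laws on $I$.

**Lemma 4.** Under Assumption 1, there are constants $\epsilon_0,L',C$ with the following property. For every $\epsilon\in(0,\epsilon_0]$ and $F\in\mathcal D$, there is an $L'$-regular instance in $\mathcal Q^M$ such that:

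1. group 1 contains $\mu$ with weight $\epsilon$;
2. the rest of the instance consists of reference individuals, whose distribution depends only on $\lambda_1$, $F$ and $\epsilon$;
3. $\|\bar f_1^*-f_\mu^{\lambda_1}\|_\mu\le C\epsilon\|F-F^\circ\|$.

The constants do not depend on $\mu$, $\lambda_:$, $F$ or $\epsilon$.

The instance is regular however poor the guess is, so the guarantee of the fair learner always applies.

**Theorem 4.** Under Assumption 1, $\bar{\mathcal E}_n(\mathcal Q,L')=O(\rho_n)$ implies $\mathcal T_n(\mathcal Q_0,L)=O(\rho_n)$.

*Proof.* Let $g$ be a $[0,1]$-valued regressor whose output has distribution function $F_g$ and quantile function $Q_g$. Let $Q^\circ$ be the quantile function of $F^\circ$, and let $\Sigma$ be the region between the graphs of $F_g$ and $F^\circ$. By Fubini's theorem,
$$\begin{aligned}\|F_g-F^\circ\|^2&=2\iint_\Sigma|u-F^\circ(a)|\,du\,da\le2C_0K_1\iint_\Sigma|Q^\circ(u)-a|\,da\,du\\&=C_0K_1\|Q_g-Q^\circ\|^2\le C_0K_1\|g-f_\mu^{\lambda_1}\|_\mu^2 .\end{aligned} \tag{8}$$

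Start with $g_0=0$. In round $t$, form the empirical distribution function of $g_{t-1}$ on $k_t$ fresh points. Let $F$ be its $L^2$ projection onto $\mathcal D$. By (8),
$$\mathbb E\|F-F^\circ\|^2\le C_0K_1\,\mathbb E\|g_{t-1}-f_\mu^{\lambda_1}\|_\mu^2+1/k_t .$$
Next, simulate $k_t$ observations per group from the instance of Lemma 4. This uses at most $k_t$ fresh observations from $\mu$. Run a fair-regression learner with error $O(\rho_{k_t})$. Let $g_t$ be its regressor for group 1, restricted to $\mathcal X_0$ and averaged over any randomization. Since $\mu$ has weight $w_1\epsilon$ in $d^2$,
$$\mathbb E\|g_t-f_\mu^{\lambda_1}\|_\mu^2\le C\epsilon^2\Big(\mathbb E\|g_{t-1}-f_\mu^{\lambda_1}\|_\mu^2+\frac1{k_t}\Big)+\frac{C\rho_{k_t}}{w_1\epsilon}.$$
Fix $\epsilon\le\epsilon_0$ with $C\epsilon^2\le1/2$, and apply Lemma 1 with $\theta=1/2$. ∎

## 7 Related Work: General Losses and Reductions

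The population argument in Proposition 1 is the Lagrangian duality of matching for teams (Carlier and Ekeland, 2010). The threshold description of responses used in Lemma 2 is related to nestedness in transport to one dimension (Chiappori et al., 2017), which also appears in fair regression without the sensitive attribute (Divol and Gaucher, 2024). Feng et al. (2026) and Wang et al. (2026) prove convergence rates for general losses in the scalar-score framework. Theorem 1 shows that, outside Bregman losses, the Bayes-optimal regressor cannot serve as such a score without restrictions on the outcome laws.

Agarwal et al. (2019) reduce fair regression over a fixed hypothesis class to repeated unconstrained learning, with polynomially many calls and guarantees based on uniform convergence. Theorem 2 instead preserves the rate of an arbitrary learner, including fast rates, and has a converse. Algorithm 1 is also related in spirit to the barycenter iteration of Álvarez-Esteban et al. (2016).

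It is known that a sufficiently rich vector of conditional expectations can be post-processed optimally (Hu et al., 2023; Xian and Zhao, 2024), and Gopalan et al. (2024) relate its length to an approximate rank of the losses. Part 3 of Theorem 1 is a necessity statement in the spirit of elicitation complexity (Frongillo and Kash, 2021). Bregman losses are classically characterized as those that elicit means (Savage, 1971; Banerjee et al., 2005). Theorem 1 characterizes them through fairness.

## 8 Conclusion

Fair regression reduces to conventional regression in every model exactly when the loss is a Bregman loss. For general losses it reduces to tilted regression with no loss in rate, and under Assumption 1 the reverse reduction holds too. The upper bounds concern scalar predictions, fixed group weights and regular optimal tilts. We do not treat vector-valued predictions or instances whose tilted risk is not strongly convex.

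## A Missing Proofs

### A.1 Proof of Theorem 1

**Part 1.** We first show that the fair Bayes-optimal predictions lie in the closure $\bar J$. For $a>\sup J$, every $G\in\mathcal G$ has $\psi_G(a)>0$. Hence every $\lambda_s^*$ is negative $\nu$-almost everywhere on $(\sup J,1]$, and congruence forces this set to be $\nu$-null. The left side is symmetric.

Take $\beta\in V$ in (2), so that (2) extends to $\bar J$ by continuity. The function $t$ is bounded, because $|\psi_G|\le K$ and $\beta\not\equiv0$ on $J$. For $a=b(G)\in J$, choose $G'$ with $|b(G')-a|\ge|J|/3$. Then
$$|t(G)-t(G')|\,|\beta(a)|=|\psi_{G'}(a)|\ge m|J|/3 .$$
So $|\beta|$ is bounded away from zero on $\bar J$. Consequently, for all $G,G'\in\mathcal G$,
$$\sup_{\bar J}|\psi_G-\psi_{G'}|\le C|\psi_{G'}(b(G))|\le C|b(G)-b(G')|. \tag{9}$$

Outside $\bar J$, replace each $\psi_G$ by its continuous extension with slope $K$. This preserves the inequalities in Definition 1, as well as $\bar f^*_:$ and $\lambda^*_:$, and it makes (9) valid on $[0,1]$. Theorem 3 applies to the modified functions, since its proof uses the loss only through $\psi$.

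By (9), the modified response to any $L$-regular tilt is a known $CL$-Lipschitz function of $f^*_\mu(x)$. This proves the first assertion. Extend these functions to $[0,1]$ with the same Lipschitz constant. Fit one conventional regressor per group, on a quarter of the sample, and answer every call of Algorithm 1 by transforming it. Each call then has error $O(\rho_n)$. Theorem 3 and Lemma 1 give the rate.

For the other parts we use the following construction.

**Lemma 5.** For each $a_0\in J$, there are a neighborhood $I$ of $a_0$ and $\gamma>0$ with the following property. Suppose $G,G'\in\mathcal G$ and $a\in I$ are such that $\psi_G(a)$ and $\psi_{G'}(a)$ are distinct points of $[-\gamma,\gamma]$. Then some regular instance over $\mathcal G$ has individuals with laws $G$ and $G'$ in group 1, each with probability $1/4$, whose fair Bayes-optimal predictions are distinct.

*Proof.* Choose $G_\pm\in\mathcal G$ with $b(G_-)<a_0<b(G_+)$. There are $c\in(0,B)$ and a closed interval $I_0$ centered at $a_0$ on which $\psi_{G_-}\ge c$ and $\psi_{G_+}\le-c$. For every constant tilt in $[-c,c]$, each point of $I_0$ is the response of some mixture of $G_-$ and $G_+$.

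Let $I$ be the middle half of $I_0$, and let $\gamma=\min\{c(1-w_1),\,m|I_0|/8\}$. Use the constant tilts $\lambda_1^*=-\psi_G(a)$ and $\lambda_s^*=-w_1\lambda_1^*/(1-w_1)$ for $s\ge2$. The responses of $G$ and $G'$ to $\lambda_1^*$ are $a$ and some $a'\ne a$ with $|a'-a|\le2\gamma/m$. Both lie in $I_0$.

Fill the other half of group 1, and all the other groups, with mixtures of $G_\pm$, using the mixture weight as the feature. Choose their distribution so that the response law in every group is
$$\nu=\tfrac14\delta_a+\tfrac14\delta_{a'}+\tfrac12\,\mathrm{Unif}(I_0).$$
This law has a Lipschitz quantile function, so the instance is regular. ∎

**Part 2.** For each $a\in J$, the space $N_a=\{v\in V:v(a)=0\}$ has codimension one in $V$. If $a\mapsto N_a$ were locally constant, it would be constant on $J$, and $V|_J$ would be one-dimensional. So there is $a_0\in J$ such that points $a$ arbitrarily close to $a_0$ admit $v\in V$ with $v(a_0)=0\ne v(a)$.

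Take such a point $a\in I$ with $K|a-a_0|\le\gamma$. By convexity of $\mathcal G$, $v$ is a multiple of $\psi_P-\psi_{P'}$ for some $P,P'\in\mathcal G$. For small $\epsilon>0$, put
$$G=(1-\epsilon)G_\circ+\epsilon P,\qquad G'=(1-\epsilon)G_\circ+\epsilon P',$$
where $G_\circ$ is a mixture of $G_\pm$ chosen so that $\psi_G(a_0)=0$. Then $b(G)=b(G')=a_0$, and Lemma 5 applies. Two individuals with the same Bayes-optimal prediction thus receive distinct fair predictions $a$ and $a'$.

For the statistical claim, replace these two individuals by $N$ pairs of feature values, each value having probability $1/(4N)$. In each pair, one value has law $G$ and the other has law $G'$, in an unknown order. Let $\mathcal Q$ contain all these populations, for all $N$, together with the populations of the other groups. The instances are $L$-regular with a common $L$. The Bayes-optimal regressor is one known function throughout $\mathcal Q$, so $\mathcal E_n(\mathcal Q)=0$.

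Now take $N=n$ and draw the orders independently and uniformly. A given pair is unobserved with probability at least $1/2$. In that case its order remains uniform given the data, and the mean squared error on it is at least $(a-a')^2/4$. Hence $\bar{\mathcal E}_n(\mathcal Q,L)\ge w_1(a-a')^2/16$.

**Part 3.** Shrink $I$ so that $K|a-a_0|\le\gamma/2$ on $I$. Choose $v_i=\psi_{P_i}-\psi_{P_i'}$, $i=0,\dots,k$, linearly independent on $I$, and choose $G_\circ$ with $b(G_\circ)=a_0$. For $\sigma$ in the unit sphere of $\mathbb R^{k+1}$, let
$$G_\sigma=(1-\epsilon)G_\circ+\frac{\epsilon}{k+1}\sum_{i=0}^k\Big(\frac{1+\sigma_i}2P_i+\frac{1-\sigma_i}2P_i'\Big).$$
For small $\epsilon$, we have $|\psi_{G_\sigma}|\le\gamma$ on $I$. The Borsuk–Ulam theorem gives $\sigma$ with $S(G_\sigma)=S(G_{-\sigma})$. The difference $\psi_{G_\sigma}-\psi_{G_{-\sigma}}$ is a nonzero multiple of $\sum_i\sigma_iv_i$, so it is nonzero at some $a\in I$. In the instance of Lemma 5, a regressor based on $S$ treats the two individuals alike. Its error is therefore at least $w_1(a-a')^2/8$. ∎

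### A.2 Proof of Lemma 4

Replace $\lambda_2,\dots,\lambda_M$ by their weighted mean, which preserves membership in $\Lambda_L$. We give these groups identical populations, so we may merge them and assume $M=2$. All constants and $o(1)$ terms below are uniform in $\mu$, $\lambda_:$ and $F$ as $\epsilon\to0$.

**The instance.** Let $\Delta=\psi_0-\psi_1$, which takes values in $[4B,2K]$. For $v\in I$, define
$$\pi_s(v)=\frac{\psi_0(v)+\lambda_s(v)}{\Delta(v)}\in(0,1),\qquad\bar\pi=w_1\pi_1+w_2\pi_2=\frac{\psi_0}{\Delta}.$$
The reference individual $\pi_s(v)$ has response $v$ to $\lambda_s$. Its tilted derivative $\psi_0-\pi_s(v)\Delta+\lambda_s$ has slopes in $[1/L,K_1]$, and its value at $\tilde v$ is $\Delta(\tilde v)(\pi_s(\tilde v)-\pi_s(v))$. Hence $\pi_s$ has slopes in some $[c,C]$. So does $\bar\pi$, which is also continuously differentiable.

Let $U$ be the uniform distribution function on $I$. Group 2 has features $\pi_2(v)$, with $v$ distributed according to $U$. Group 1 consists of $\epsilon\mu$ and of features $\pi_1(v)$, where $v$ has sub-distribution function $U-\epsilon F$. This function is nondecreasing when $\epsilon C_0K_1\le1$.

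**Candidate tilts.** For $a,v\in I$, put
$$\Gamma(a,v)=|I|\,\big[H\big(a,\Delta(a)\pi_1(v)-\psi_0(a)\big)-F(v)\big].$$
This function is $C$-Lipschitz, and it satisfies
$$\Gamma(a,a)=|I|\,(F^\circ-F)(a),\qquad\Gamma(a,a_-)\ge0\ge\Gamma(a,a_+).$$
For small $\epsilon$, the map $v\mapsto v+\epsilon\Gamma(a,v)$ is therefore increasing and maps $I$ into itself. Define
$$\Phi(a,v)=w_1\pi_1(v)+w_2\pi_2\big(v+\epsilon\Gamma(a,v)\big)-\bar\pi(a).$$
For small $\epsilon$, this function has slopes in $[c,C]$ in $v$ and in $[-C,-c]$ in $a$. It vanishes at $(a_-,a_-)$ and at $(a_+,a_+)$. So for each $a\in I$ it has a unique zero $v_1(a)$, and $v_1$ is an increasing bi-Lipschitz bijection of $I$.

Put $v_2(a)=v_1(a)+\epsilon\Gamma(a,v_1(a))$. Then $v_2-v_1$ is $C\epsilon$-Lipschitz and vanishes at the endpoints, so $v_2$ is also an increasing bi-Lipschitz bijection of $I$. By construction,
$$w_1\pi_1(v_1(a))+w_2\pi_2(v_2(a))=\bar\pi(a). \tag{10}$$
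Define $\lambda_s^*(a)=\Delta(a)\pi_s(v_s(a))-\psi_0(a)$ on $I$, and $\lambda_s^*=\lambda_s$ outside $I$. These functions are Lipschitz, and they are congruent by (10).

Equation (10) also places $a$ between $v_1(a)$ and $v_2(a)$. Hence
$$|v_s-a|\le\epsilon|\Gamma(a,v_1)|\le\epsilon|\Gamma(a,a)|+C\epsilon|v_1-a|.$$
For small $\epsilon$, it follows that
$$|v_s(a)-a|+|\lambda_s^*(a)-\lambda_s(a)|\le C\epsilon\,|F(a)-F^\circ(a)|. \tag{11}$$

**Regularity of the tilts.** Bi-Lipschitz maps preserve null sets, so the following derivatives exist and obey the chain rule for almost every $a$. Differentiating (10) and using $v_2'=v_1'+O(\epsilon)$ gives
$$v_s'(a)=\frac{\bar\pi'(a)}{w_1\pi_1'(v_1)+w_2\pi_2'(v_2)}+O(\epsilon).$$
Let $j$ be the index other than $s$. By uniform continuity of $\bar\pi'$,
$$\bar\pi'(a)=w_s\pi_s'(v_j)+w_j\pi_j'(v_j)+o(1).$$
Therefore
$$(\pi_s\circ v_s)'(a)=\frac{w_s\pi_s'(v_s)\cdot\pi_s'(v_j)+w_j\pi_j'(v_j)\cdot\pi_s'(v_s)}{w_s\pi_s'(v_s)+w_j\pi_j'(v_j)}+o(1).$$
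The fraction is a convex combination of $\pi_s'(v_1)$ and $\pi_s'(v_2)$.

We have $\lambda_s'=\Delta\pi_s'+\Delta'\pi_s-\psi_0'$, and the same formula holds for $\lambda_s^*$ with $\pi_s\circ v_s$ in place of $\pi_s$. The functions $\Delta,\Delta',\psi_0',\pi_s$ are uniformly continuous. Hence $(\lambda_s^*)'(a)$ is within $o(1)$ of a convex combination of $\lambda_s'(v_1)$ and $\lambda_s'(v_2)$. Together with (11), this gives $\lambda_:^*\in\Lambda_{2L}$ for small $\epsilon$.

**Parity and error.** For $a\in I$, a reference individual $\pi$ in group $s$ has response at most $a$ to $\lambda_s^*$ exactly when $\pi\le\pi_s(v_s(a))$. So the response distribution function of group 2 is $U(v_2(a))$. That of group 1 is
$$U(v_1(a))-\epsilon F(v_1(a))+\epsilon H(a,\lambda_1^*(a))=U(v_2(a)).$$
The common law has a $C$-Lipschitz quantile function, so the instance is $L'$-regular for some constant $L'\ge2L$. Finally, (1), (11) and the Lipschitz bound on $F^\circ$ give
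$$\|\bar f_1^*-f_\mu^{\lambda_1}\|_\mu^2\le4L^2\int(\lambda_1^*-\lambda_1)^2\,dF^\circ\le C\epsilon^2\|F-F^\circ\|^2 .\qquad∎$$

### A.3 Proof of Theorem 2

For part 1, choose for each tilt and sample size $k$ a learner with error $O(\rho_k)$. The choice can be made measurable, since $\Lambda_L$ is compact in the uniform norm and (1) lets us use a finite net. Each labeled batch is independent of the current tilt, so Theorem 3 applies with $\tau_k=O(\rho_k)$. With the batches of Lemma 1, the algorithm uses at most $2\sum_tk_t+2k_T\le n$ points per group and has error $O(\rho_n)$.

For part 2, in view of part 1 and Theorem 4, it remains to pass from $\mathcal T_n(\mathcal Q_0,L)=O(\rho_n)$ to $\mathcal T_n(\mathcal Q,L)=O(\rho_n)$. The responses of reference individuals are known. If the $\mathcal Q_0$ component has weight $p>0$, it supplies $N\sim\mathrm{Bin}(n,p)$ observations. Given $N$, the error on this component is at most $Cn\rho_n/(N+1)$, including when $N=0$. Since $\mathbb E[p/(N+1)]\le1/(n+1)$, the total error is $O(\rho_n)$. ∎

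### A.4 Proof of Corollary 1

Let $h\asymp n^{-1/(2\beta+d)}$ with $1/h$ a multiple of four, and divide $[0,1]^d$ into cubes of side $h$. Write $F(t\mid x)$ for the conditional distribution function of $\xi$.

**Upper bound.** By Theorem 2, it suffices to bound $\mathcal T_n$. Fit a conventional regressor $\hat f$ on half of the data, and put $e=\hat f-f$. Let $\Pi(x,x')$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on these cubes. It is bounded by $Ch^{-d}$ and vanishes unless $x$ and $x'$ share a cube. On the remaining $k\asymp n$ points, set
$$\hat F(t\mid x)=\frac1k\sum_i\Pi(x,X_i)\,\mathbf 1\{Y_i-\hat f(X_i)\le t\}.$$
Given $\hat f$, its mean is $\int\Pi(x,x')F(t+e(x')\mid x')\,dx'$. Uniformly in $t$, this differs from $F(t\mid x)$ by at most $Ch^\beta$ plus $C$ times the average of $|e|$ over the cube of $x$. Symmetrization, followed by Doob's inequality for the sums ordered by residual, bounds the expected squared supremum in $t$ of the centered part by $C/(nh^d)$.

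Hence $\hat\psi(x,a)=\hat F(a-\hat f(x)\mid x)-1/2$ satisfies
$$\mathbb E\int\sup_a|\hat\psi(x,a)-\psi_\mu(x,a)|^2\,dx\le C\big(\rho_n+n^{-2\beta/(2\beta+d)}\big).$$
For a given tilt, minimize $|\hat\psi(x,a)+\lambda_s(a)|$ over a grid of mesh $1/n$. The minimizer is within $L(2\sup_a|\hat\psi-\psi_\mu|+K_1/n)$ of $f_\mu^{\lambda_s}(x)$, which proves the bound.

**Lower bound.** Fix nonzero constants $l_s\in[-1/40,1/40]$ with $\sum_sw_sl_s=0$. Put $g(x)=0.45+0.1x_1$ and $f_s=g+2l_s$. Let $\chi_s$ be smooth, equal to one near $-2l_s$, and compactly supported in $(-1,1)\setminus\{0\}$.

Group the cubes in $\{1/4\le x_1\le3/4\}$ into pairs that are adjacent in the $x_2$ direction. A binary vector $\sigma$ selects one cube from each pair. Let $b_\sigma$ be the sum, over the selected cubes, of translates of a fixed smooth bump rescaled to width $h$ and height $ch^\beta$. In group $s$, take the median $f_s$ and
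$$F_s(t\mid x)=\tfrac12\big(1+t-b_{\sigma_s}(x)\chi_s(t)\big),\qquad|t|\le1 .$$
Here $\sigma_1$ is unknown and the other $\sigma_s$ are fixed. For small $c$ and $h$, these laws belong to $\mathcal Q$, and the response of group $s$ to the constant tilt $l_s$ is $g+b_{\sigma_s}$.

By the pairing, the law of $g(X)+b_\sigma(X)$ does not depend on $\sigma$. It is supported on $[0.45,0.55]$, and the unselected cubes alone give it density at least $5$ there. The instance is therefore $40$-regular, with $\bar f_1^*=g+b_{\sigma_1}$.

Changing one of the $\asymp h^{-d}$ bits changes $\bar f_1^*$ on that pair only, by squared distance $\asymp h^{2\beta+d}$. It changes the law of the sample by Kullback–Leibler divergence at most $Cnh^{2\beta+d}=O(1)$. Assouad's lemma (Tsybakov, 2009) gives the lower bound $ch^{2\beta}$.

For the last assertion, fix one small $h$. Then $\bar f_1^*$ depends on $x_2$, whereas $f_1$ depends only on $x_1$. ∎

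### A.5 Proof of Proposition 2

An adversary maintains piecewise linear functions $\psi_s$ with slopes in $[1/4,3/4]$, and an interval $I=[a-r,a+r]$, such that:

- every $\psi_s$ has slope $1/2$ on $I$, and $\sum_sw_s\psi_s(a)=0$;
- all past answers are correct for these functions and lie outside the interior of $I$.

Initially $\psi_s(b)=(b-1/2)/2$, $a=1/2$ and $r=1/80$.

Let $\varphi$ be the trapezoidal function that is supported on $I$ and equals one on its middle half, and let $\gamma=w_{\min}/12$. On a query $(s,\lambda)$, choose $j\ne s$. For each sign $\sigma=\pm1$, form a candidate by adding $\sigma\gamma r\varphi$ to $\psi_s$ and $-\sigma\gamma r(w_s+1/2)\varphi/w_j$ to $\psi_j$. The slopes stay in $[1/4,3/4]$, the past answers stay correct, and the zero of the weighted sum moves to $a^\sigma=a+\sigma\gamma r$.

Let $b^\sigma$ be the answer to the query under candidate $\sigma$. If $|b^\sigma-a^\sigma|\le\gamma r/2$ for both signs, then $b^+>b^-$ and
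$$\lambda(b^+)-\lambda(b^-)=-2\gamma r-(b^+-b^-)/2 .$$
This is impossible, because $\lambda$ has slopes greater than $-1/4$. The adversary selects a sign for which $|b^\sigma-a^\sigma|>\gamma r/2$, answers $b^\sigma$, and continues with center $a^\sigma$ and radius $\gamma r/2$.

After $T$ queries, form the two candidates once more. Both are consistent with all the answers. Each is realized by admissible outcome laws whose distribution functions equal $\psi_s+1/2$ on $[0,1]$. All modifications lie in the initial interval, so $|\psi_s(a^\sigma)|\le1/40$. The constant tilts $-\psi_s(a^\sigma)$ therefore show that each candidate is $40$-regular, with fair Bayes-optimal prediction $a^\sigma$. The two predictions differ by $(\gamma/40)(\gamma/2)^T$, which proves the claim. ∎
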